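# A BOOSTING ALGORITHM WITH THE NEARLY OPTIMAL RATE $1/k^3$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The weights of a boosted classifier can be chosen by minimizing the log-sum-exponential soft margin over a simplex of radius $R$. In this article, we give a deterministic method that reaches accuracy $\varepsilon\le1$ with $\tilde O(1+(R^2/\varepsilon)^{1/3})$ evaluations of the soft margin and its gradient. The numbers of examples and of weak classifiers enter only through logarithms. We also prove that, for real-valued weak classifiers in high dimension, no randomized method does better by more than logarithmic factors, even with arbitrary matrix-vector products.

*Key words and phrases.* boosting, convex programming, quasi-Newton method, oracle complexity.

## 1. INTRODUCTION

Boosting combines $N$ weak classifiers so as to fit $M$ labeled examples [8]. When the weights are non-negative and have a prescribed sum $R=1/T$, the best combination for the exponential loss minimizes the soft margin $f(w)=\operatorname{lse}(-Aw)$ over a simplex [19]. Choi, Jeong, Park, Seo and Min [6] designed a nonlinear conjugate gradient method for this problem. Their main theorem asserts that a stationarity measure tends to zero along a subsequence. It gives no rate.

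A rate follows from Nesterov's accelerated method with the entropy [17], which needs $O(1+R\sqrt{\log N/\varepsilon})$ gradients for accuracy $\varepsilon$. The exponent $1/2$ cannot be lowered for general functions with the same smoothness in the $\ell_1$ norm [9].

Two recent lines of work go beyond acceleration in related settings. Ouyang [18], for quadratics, and Martínez-Rubio et al. [16] and Loginov et al. [15], for smooth functions, obtain the error $\tilde O(L_2R^2/k^3)$ after $k$ gradients on an $\ell_1$ ball. Here $L_2$ is the Euclidean smoothness constant. For the soft margin it can be of order $N$, and their bound is then $\tilde O((NR^2/\varepsilon)^{1/3})$. Karmarkar, O'Carroll and Sidford [11] solve matrix games to accuracy $\eta$ with $\tilde O(\eta^{-2/3})$ matrix-vector products, which is nearly optimal [12, 22]. This gives $\tilde O(1+(R/\varepsilon)^{2/3})$ products for the soft margin when $\varepsilon\ge2\log M$. It uses products with freely chosen vectors, which gradients of $f$ do not directly provide.

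In this article, we prove that

$$\tilde O\big(1+(R^2/\varepsilon)^{1/3}\big)\quad(\varepsilon\le1),\qquad\qquad \tilde O\big(1+(R/\varepsilon)^{2/3}\big)\quad(\varepsilon\ge1)$$

values and gradients of $f$ suffice, where $\tilde O$ hides powers of logarithms of $M,N,R$ and $1/\varepsilon$. The first bound lowers Nesterov's exponent and removes the factor $N^{1/3}$ from the bound obtained from [15, 16]. The second recovers the exponent of [11] from gradients alone. We show that both are optimal up to logarithms. Our method is a new one, and we claim no rate for the iteration of [6].

Several ingredients come from earlier work. The outer loop is an accelerated level method [13], in which each round either descends or cuts, as in [15, 16]. Its center is the maximum-entropy point of the cuts, as in totally corrective boosting [21]. The stability of the softmax Hessian on small balls was exploited in [4, 5]. Learning the curvature during a run appears in [10, 14, 18], and our potential is that of Byrd and Nocedal [3]. We take from [11] the idea of reusing one matrix model while controlling the movement against several earlier iterates. The new point is that the example weights, which our method neither sees nor chooses, can be forced to have small total variation up to a constant factor in each coordinate. One quasi-Newton matrix then serves a whole phase of the method.

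Section 2 formulates the problem, section 3 presents the method and its rate, and section 4 proves the lower bound.

## 2. MATHEMATICAL FORMULATION OF THE PROBLEM

Let $a_{ij}\in[-1,1]$ be the label of example $i$ times the output of classifier $j$, and let $A=(a_{ij})\in\mathbb R^{M\times N}$. Binary classifiers, as in [6], give $a_{ij}=\pm1$. We consider

$$\text{minimize } f(w)=\log\sum_{i=1}^Me^{-(Aw)_i}\quad\text{subject to } w\ge0 \text{ and } w\cdot1=R, \tag{2.1}$$

with optimal value $f^*$. An *evaluation* returns $f(w)$ and $\nabla f(w)$ at a point $w\in\mathbb R^N$, which need not be feasible. It costs one product with $A$ and one with $A^T$. We count evaluations only. Auxiliary convex problems with known data are solved exactly, as is usual in oracle complexity. All constants in $O(\cdot)$ are absolute.

Let $\Delta$ be the unit simplex in $\mathbb R^N$. Fix a scale $r>0$ and put

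$$\varphi(x)=f(rx),\qquad \varphi^*=\min_\Delta\varphi,\qquad p_i(x)=e^{-r(Ax)_i-\varphi(x)}.$$

Thus $p(x)$ is the probability vector of example weights. For probability vectors let $\operatorname{hel}(p,q)=\|\sqrt p-\sqrt q\|_2$, and write $h(x,y)=\operatorname{hel}(p(x),p(y))$. For a positive vector $q\in\mathbb R^M$, define the symmetric matrix $C(q)$ by

$$d^TC(q)d=\min_{c\in\mathbb R}\sum_iq_i\big((Ad)_i-c\big)^2 .$$

We write $p\approx_cq$ if $e^{-c}q\le p\le e^cq$, coordinatewise for vectors and in the semidefinite order for matrices. We put $\|d\|_B^2=d^TBd$ and $\gamma=1/200$.

**Lemma 1.**

(a) *$\nabla^2\varphi(x)=r^2C(p(x))$. In particular, $\varphi$ is convex.*

(b) *$p(x)\approx_cp(y)$ with $c=2r\|x-y\|_1$, and $h(x,y)\le r\|x-y\|_1/2$.*

(c) *$h(x,y)^2=2-2e^{-J/2}\le J$, where $J=\varphi(x)+\varphi(y)-2\varphi(\frac{x+y}2)$.*

(d) *$C(tq)=tC(q)$ for $t>0$, and $C(q)_{jj}\le\|q\|_1$. If $q\le q'$, then $C(q)\preceq C(q')$ and $C(q')_{jj}-C(q)_{jj}\le4\|q'-q\|_1$.*

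*Proof.* The form $d^T\nabla^2\varphi(x)d$ is the variance of $rAd$ under $p(x)$, which is (a). From $x$ to $y$, each $r(Ax)_i$ and $\varphi(x)$ change by at most $r\|x-y\|_1$. Along the segment, the squared speed of $\sqrt p$ is a quarter of the variance of $rA(y-x)$. These two facts give (b). Part (c) follows from $\sum_i\sqrt{p_i(x)p_i(y)}=e^{-J/2}$. In (d), the last inequality follows by inserting the minimizer $c\in[-1,1]$ for $C(q)_{jj}$ into the expression for $C(q')_{jj}$. The rest is immediate. □

By (c), three evaluations determine $h(x,y)$. The next lemma will show that our step sizes grow geometrically.

**Lemma 2.** *Let $y=x+d$ and $y'=x+sd$ with $1\le s\le2$, and let $p(y'')\approx_\gamma p(y')$. Then*

$$h(x,y')^2\le100\big(h(x,y)^2+h(x,y'')^2\big).$$

*Proof.* Put $\xi_i=\sqrt{p_i(y)/p_i(x)}$ and $\zeta_i=\sqrt{p_i(y'')/p_i(x)}$. Then

$$\sigma:=h(x,y)^2+h(x,y'')^2=\sum_ip_i(x)\big[(\xi_i-1)^2+(\zeta_i-1)^2\big].$$

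Since $h^2\le2$, we may assume $\sigma<1/50$. Some index then has $\xi_i\le1.15$ and $\zeta_i\ge0.85$, so that $\xi_i^s/\zeta_i\le1.6$. The vector $\sqrt{p(y')}$ is proportional to $(\sqrt{p_i(x)}\,\xi_i^s)_i$. Hence the ratios $\xi_i^s/\zeta_i$ differ from one another by a factor at most $e^\gamma$, and $\xi_i^s\le2\zeta_i$ for all $i$.

If $\xi_i\le4$, then $|\xi_i^s-1|\le|\xi_i^2-1|\le5|\xi_i-1|$. If $\xi_i>4$, then $\zeta_i>2$ and $0<\xi_i^s-1\le4(\zeta_i-1)$. So $(\sqrt{p_i(x)}\,\xi_i^s)_i$ is within $5\sqrt\sigma$ of the unit vector $\sqrt{p(x)}$. Normalizing it at most doubles this distance. □

Call integers $0\le s<t$ a *dyadic pair* if $t-s$ is a power of two that divides $t$. We shall also use that, for $a,b\ge0$,

$$a\not\approx_\gamma b\quad\Longrightarrow\quad\max(a,b)\le c_0(\sqrt a-\sqrt b)^2,\qquad c_0=(1-e^{-\gamma/2})^{-2}. \tag{2.2}$$

The last lemma of this section is an instance of the Rademacher–Menshov argument.

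**Lemma 3.** *(Tracking) Let $\pi_0,\dots,\pi_K$ be probability vectors with $K<2^m$, and let $U_0\le\dots\le U_K$. Suppose that $\operatorname{hel}(\pi_s,\pi_t)^2\le U_t-U_s$ for all dyadic pairs with $t\le K$. Then there are vectors $q_t\approx_\gamma\pi_t$ with $q_0=\pi_0$ and*

$$\sum_{t=1}^K\|q_t-q_{t-1}\|_1\le2c_0m^2(U_K-U_0).$$

*Proof.* In each coordinate $i$, keep $q_{t,i}=q_{t-1,i}$ if $q_{t-1,i}\approx_\gamma\pi_{t,i}$, and reset $q_{t,i}=\pi_{t,i}$ otherwise. Let $s<t$ be consecutive reset times, counting $0$ as one. By (2.2), the jump at $t$ is at most $c_0(\sqrt{\pi_{t,i}}-\sqrt{\pi_{s,i}})^2$.

Split $[s,t]$ into at most $2m$ dyadic intervals and apply the Cauchy–Schwarz inequality. Different jumps of one coordinate use different dyadic intervals. The total variation is therefore at most $2mc_0\sum\operatorname{hel}(\pi_s,\pi_t)^2$, summed over all dyadic pairs. Each of the at most $m$ lengths contributes at most $U_K-U_0$ to this sum. □

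## 3. QUASI-NEWTON LEVEL METHOD

The method runs in phases. A phase receives $r$, a number $\Gamma>0$ and a point $x\in\Delta$ with $\varphi(x)-\varphi^*\le\Gamma$, and it halves this bound. Its parameters are

$$\lambda=1+\log N,\qquad n=\Big\lceil150\big(1+r^2(1+\lambda/\Gamma)\big)^{1/3}\Big\rceil,\qquad\delta=\frac\Gamma{8n}.$$

They satisfy

$$8rn^{-3/2}\le\gamma,\qquad10^4r^2\lambda n^{-3}\le\Gamma/8,\qquad\sqrt\delta/r\ge n^{-2}. \tag{3.1}$$

Besides $x$, a phase maintains a center $v\in\Delta$, a positive diagonal matrix $D$ with $D_{jj}\ge nv_j/\lambda$, and a symmetric matrix $P$ with

$$\kappa^{-1}D\preceq P\preceq D,\qquad\kappa=1+2\operatorname{tr}D. \tag{3.2}$$

**Definition 1.** *(Neighborhood of the center) Let $Z$ be the compact convex set of pairs $z=(a,b)\in\mathbb R^N\times\mathbb R^N$ with*

$$\|a\|_{D^{-1}}^2\le\frac{9\lambda}{n^2},\qquad\|b\|_1\le\frac4n,\qquad\|a+b\|_1\le\frac2{\sqrt n},\qquad v+a+b\in\Delta .$$

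*Put $\mathcal N=\{v+a+b\mid(a,b)\in Z\}$.*

**Lemma 4.** *$\mathcal N$ contains every $u\in\Delta$ with $\operatorname{hel}(u,v)^2\le1/n$.*

*Proof.* Take $a=\min(u,4v)-v$ and $b=(u-4v)^+$, and put $\chi_j=(\sqrt{u_j}-\sqrt{v_j})^2$. Separating the cases $u_j\le4v_j$ and $u_j>4v_j$ gives $a_j^2\le9v_j\chi_j$ and $b_j\le4\chi_j$. Also $\|u-v\|_1\le2\operatorname{hel}(u,v)$. □

**Definition 2.** *(Local problem) For $0<\theta\le1/n$ and $u\in\mathbb R^N$, put*

$$y(\theta,u)=x+\theta(u-x),\qquad G(d)=(\theta r)^{-2}\varphi\big(y(\theta,v+d)\big).$$

*A vector $q$ is a reference for this problem if $q\approx_{3\gamma}p(y(\theta,v+d))$ whenever $\|d\|_1\le2/\sqrt n$.*

We have $\nabla^2G(d)=C(p(y(\theta,v+d)))$. By Lemma 1(b) and (3.1),

$$p(y(\theta,v+d))\approx_\gamma p(y(\theta,v+d'))\qquad\text{if }\|d\|_1,\|d'\|_1\le2/\sqrt n. \tag{3.3}$$

So the Hessians of $G$ on this ball agree within a factor $e^\gamma$. References exist, and they satisfy $\|q\|_1\le2$. They are used only in the analysis.

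**Definition 3.** *(Curvature test) For $\xi\ne0$, let $t=2/(\sqrt n\|\xi\|_1)$ and*

$$\tau=\frac{t^{-1}\xi\cdot\big(\nabla G(t\xi)-\nabla G(0)\big)+\|\xi\|_{D^{-1}}^2}{\|\xi\|_{P^{-1}}^2}.$$

*The test passes if $0.8\le\tau\le1.2$. If it fails, we update $P$ in two steps. First add $s\,\xi\xi^T/\|\xi\|^2_{P^{-1}}$ to $P$, with $s=0.1$ if $\tau<0.8$ and $s=-0.1$ if $\tau>1.2$. Then clip the eigenvalues of $D^{-1/2}PD^{-1/2}$ to $[1/\kappa,1]$, which restores (3.2).*

We measure the quality of $P$ by

$$\Psi=\operatorname{tr}(PK)-\log\det(PK)-N\ \ge0,\qquad K=C(q)+D^{-1}.$$

**Lemma 5.** *(Potential) Let $q,q'$ be positive vectors with $\ell_1$ norms at most $2$.*

(a) *If $q$ is a reference, the update after a failed test lowers $\Psi$ by at least $1/100$.*

(b) *Replacing $q$ by $q'$ raises $\Psi$ by at most $4\|q-q'\|_1\operatorname{tr}D$.*

(c) *Adding a diagonal matrix $E\succeq0$ to both $D$ and $P$ preserves (3.2) and raises $\Psi$ by at most $2\operatorname{tr}E$.*

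*Proof.* (a) The ratio $\tau^*=\|\xi\|_K^2/\|\xi\|_{P^{-1}}^2$ satisfies $\tau^*\approx_{3\gamma}\tau$. The rank-one step changes $\Psi$ by $s\tau^*-\log(1+s)$. Either $s=0.1$ and $\tau^*\le0.82$, or $s=-0.1$ and $\tau^*\ge1.18$. In both cases the change is below $-1/100$.

Since $\operatorname{tr}(DC(q))\le2\operatorname{tr}D$, we have $I\preceq D^{1/2}KD^{1/2}\preceq\kappa I$. In an orthonormal eigenbasis of $D^{-1/2}PD^{-1/2}$, with eigenvalues $\mu_j$, the potential is therefore $\sum_j(k_j\mu_j-\log\mu_j)$ plus a constant, where $k_j\in[1,\kappa]$. Each term is convex with minimizer in $[1/\kappa,1]$. So clipping does not raise $\Psi$.

(b) With $C=C(q)$, write

$$\Psi=\operatorname{tr}(PC)-\log\det(I+DC)+\big[\operatorname{tr}(PD^{-1})-\log\det(PD^{-1})-N\big]. \tag{3.4}$$

Let $W\succeq0$. Adding $W$ to $C$ raises $\Psi$ by at most $\operatorname{tr}(PW)\le\operatorname{tr}(DW)$. Subtracting $W$, if $C-W\succeq0$, raises it by at most

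$$\log\det(I+DC)-\log\det(I+D(C-W))\le\operatorname{tr}(DW).$$

Pass from $q$ to $\max(q,q')$ and then to $q'$, and use Lemma 1(d).

(c) The first term of (3.4) grows by $\operatorname{tr}(EC)\le2\operatorname{tr}E$, and the second does not grow. The bracket is twice the relative entropy of the Gaussian law $N(0,P)$ with respect to $N(0,D)$. By the data-processing inequality, it does not grow when both laws are convolved with $N(0,E)$. Finally, (3.2) persists because $\kappa\ge1$ does not decrease. □

To solve the local problem, we use

$$B=P^{-1}-D^{-1}\succeq0,\qquad\omega(a,b)=\tfrac12\|a\|_{D^{-1}}^2+400\lambda\|b\|_\nu^2,\qquad\nu=1+1/\lambda.$$

For $1<\nu\le2$, the function $\frac12\|\cdot\|_\nu^2$ is $(\nu-1)$-strongly convex in $\|\cdot\|_\nu$ [1]. Since $\|b\|_1\le e\|b\|_\nu$, the second term of $\omega$ is $100$-strongly convex in $\|\cdot\|_1$. On $Z$ we have $0\le\omega\le6405\lambda/n^2$.

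---

**Algorithm 1** Solving the local problem at $\theta$.

1. Set $i=0$ and $z_0=(a_0,b_0)=(0,0)$.
2. Put $d_i=a_i+b_i$ and $g_i=\nabla G(d_i)$. If $g_i\cdot(d_i-a-b)\le10^4\lambda/n^2$ for all $(a,b)\in Z$, return $u=v+d_i$.
3. Let $z_{i+1}=(a_{i+1},b_{i+1})$ minimize $g_i\cdot(a+b)+\frac12\|a-a_i\|_B^2+\omega(a,b)$ over $Z$.
4. If $i\ge1$, normalize $a_i-a_{i-1}$ and $a_{i+1}-a_i$ in $\|\cdot\|_{P^{-1}}$, leaving zero vectors unchanged. Test their sum and their difference, when nonzero. At the first failure, update $P$ and go to step 1.
5. Increase $i$ by one and go to step 2.

---

**Lemma 6.** *Algorithm 1 terminates. If $F$ tests fail, it uses $O((1+F)\log2\kappa)$ evaluations. Its output $u\in\mathcal N$ and the point $y=y(\theta,u)$ satisfy*

$$\nabla\varphi(y)\cdot\big(y(\theta,u')-y\big)\ge-\theta\Gamma/8\qquad\text{for all }u'\in\mathcal N. \tag{3.5}$$

*Proof.* By the stopping rule, the left side of (3.5) is at least $-(\theta r)^210^4\lambda/n^2$. So (3.5) follows from $\theta\le1/n$ and (3.1). By Lemma 5(a), $F$ is finite. It remains to bound the number of consecutive iterations without a failure, during which $P$ is fixed.

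Put $|(a,b)|^2=\|a\|_{P^{-1}}^2+100\|b\|_1^2$. For $i\ge1$, let $(\alpha,\beta)=z_i-z_{i-1}$ and $(\alpha',\beta')=z_{i+1}-z_i$. Let $H$ be the average of $\nabla^2G$ on $[d_{i-1},d_i]$, so that $g_i-g_{i-1}=H(\alpha+\beta)$. We have $H_{jj}\le1$, hence $\|b\|_H\le\|b\|_1$ for every $b$.

Add the optimality condition of $z_i$, tested at $z_{i+1}$, to that of $z_{i+1}$, tested at $z_i$. The strong convexity of $\omega$ gives

$$|(\alpha',\beta')|^2\le\alpha'^TB\alpha-(\alpha'+\beta')^TH(\alpha+\beta). \tag{3.6}$$

By (3.3), a vector $\xi$ that passes the test satisfies $|\xi^T(H-B)\xi|\le\frac14\|\xi\|_{P^{-1}}^2$. Apply this to the sum and the difference in step 4. Polarization, the parallelogram law and $B\preceq P^{-1}$ give

$$|\alpha'^T(H-B)\alpha|\le\tfrac14\|\alpha\|_{P^{-1}}\|\alpha'\|_{P^{-1}},\qquad\|\alpha\|_H\le2\|\alpha\|_{P^{-1}},\qquad\|\alpha'\|_H\le2\|\alpha'\|_{P^{-1}}.$$

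The right side of (3.6) is thus at most

$$\begin{pmatrix}\|\alpha'\|_{P^{-1}}&10\|\beta'\|_1\end{pmatrix}\begin{pmatrix}1/4&1/5\\1/5&1/100\end{pmatrix}\begin{pmatrix}\|\alpha\|_{P^{-1}}\\10\|\beta\|_1\end{pmatrix}\le\tfrac12|(\alpha',\beta')|\,|(\alpha,\beta)| .$$

By (3.2), the diameter of $Z$ in $|\cdot|$ is at most $\Theta$, where $\Theta^2=6436\kappa\lambda/n^2$. Hence $|z_i-z_{i-1}|\le2^{1-i}\Theta$.

Since $H\preceq\kappa D^{-1}\preceq\kappa P^{-1}$, we have $\|a+b\|_H\le2\sqrt\kappa\,|(a,b)|$ for all $a,b$. For $(a,b)\in Z$ and $d=a+b$, the optimality of $z_i$ now yields

$$g_i\cdot(d_i-d)\le\omega(a,b)+\alpha^TB(a-a_i)+(\alpha+\beta)^TH(d_i-d)\le\frac{6405\lambda}{n^2}+5\kappa\,2^{1-i}\Theta^2 .$$

The stopping rule therefore holds once $2^i\ge20\kappa^2$. □

We can now state a whole phase. Let $\psi(u)=\sum_ju_j\log(Nu_j)$, which takes values in $[0,\log N]$ on $\Delta$. The matrix $P$ is carried from each call of Algorithm 1 to the next.

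---

**Algorithm 2** One phase.

**Input:** $r$, $\Gamma$ and $x$. Set $Q=\Delta$, $v=(1/N,\dots,1/N)$, $D=P=(n/\lambda)\operatorname{diag}(v)$, $t=0$ and $x_0=x$.

1. *(Search)* Set $\theta_0=0$ and $u_0=v$. For $i=1,2,\dots$, perform the following trial.
   - If $h(x,y(1/n,u_{i-1}))^2\le1000\delta$, set $\theta_i=1/n$. Otherwise find $\theta_i\in(\theta_{i-1},1/n)$ by bisection, such that $500\delta\le h(x,y(\theta_i,u_{i-1}))^2\le1000\delta$.
   - Let $u_i$ be the output of Algorithm 1 at $\theta_i$, and put $y_i=y(\theta_i,u_i)$.
   - If $\varphi(\frac{x+y_i}2)\le\varphi(x)-\delta$, go to step 2. Otherwise, if $\theta_i=1/n$ or $\varphi(y_i)\ge\varphi(x)$, go to step 3. Otherwise the trial is *undecided*, and the search continues.

2. *(Descent)* Replace $x$ by $\frac{x+y_i}2$ and increase $t$ by one. While some dyadic pair $(s,t)$ has $\varphi(\frac{x+x_s}2)\le\varphi(x)-\delta$, replace $x$ by $\frac{x+x_s}2$. Set $x_t=x$ and go to step 1.

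3. *(Cut)* Intersect $Q$ with
$$\big\{u\ \big|\ \varphi(y_i)+\nabla\varphi(y_i)\cdot(y(\theta_i,u)-y_i)\le\varphi(x)-\theta_i\Gamma/2\big\}.$$
If $Q$ is empty, return $x$. Otherwise let $v$ minimize $\psi$ on $Q$, add $E=\operatorname{diag}\big((nv_j/\lambda-D_{jj})^+\big)$ to both $D$ and $P$, and go to step 1.

---

**Lemma 7.** *(Success of the search) Step 1 ends after $O(\log n)$ trials, and each bisection uses $O(\log n)$ evaluations.*

*Proof.* By Lemma 1(c), an undecided trial has $h(x,y_i)^2\le2\delta$. So in each bisection the value of $h^2$ is at most $2\delta$ at the left endpoint and exceeds $1000\delta$ at the right endpoint. By Lemma 1(b), $h$ is $r$-Lipschitz in $\theta$. The target interval for $h$ has length at least $\sqrt\delta$, and $\sqrt\delta/r\ge n^{-2}$. Hence the bisection ends in $O(\log n)$ steps. The Lipschitz bound also gives $\theta_1\ge n^{-2}$.

Suppose that trials $i-1$ and $i$ are both undecided and $\theta_i\le2\theta_{i-1}$. Apply Lemma 2 with $y=y_{i-1}$, $y'=y(\theta_i,u_{i-1})$ and $y''=y_i$, which is allowed by (3.3). It gives $500\delta\le400\delta$, a contradiction. So $\theta_i$ more than doubles between undecided trials, and it never exceeds $1/n$. □

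**Proposition 1.** *(Cost of a phase) Let $\Lambda=\log(nN)$. Algorithm 2 returns $x\in\Delta$ with $\varphi(x)-\varphi^*\le\Gamma/2$ after $O\big(n\Lambda^3(1+\Gamma\Lambda^2)\big)$ evaluations.*

*Proof.* **Correctness.** The point $x$ stays in $\Delta$, and $\varphi(x)$ never increases. Let $x^*$ be a minimizer. If $\varphi(x)-\varphi^*\ge\Gamma/2$, convexity gives $\varphi(y(\theta_i,x^*))\le\varphi(x)-\theta_i\Gamma/2$, so $x^*$ satisfies the cut. Hence $Q$ can become empty only after the error has fallen below $\Gamma/2$.

**Number of rounds.** Each replacement of $x$ lowers $\varphi$ by at least $\delta$. There are thus at most $8n$ replacements, and step 2 uses $O(n\Lambda)$ evaluations in total.

At a cut, $\varphi(\frac{x+y_i}2)>\varphi(x)-\delta$. By convexity, $\varphi(y_i)>\varphi(x)-\Gamma/(4n)$. In both cases that lead to step 3, it follows that $\varphi(y_i)\ge\varphi(x)-\theta_i\Gamma/4$. By (3.5), the cut removes all of $\mathcal N$.

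Let $v^0,v^1,\dots$ be the successive centers. Lemma 4 shows that $\operatorname{hel}(v^l,v^{l+1})^2>1/n$. The sets $Q$ are convex and nested, so the Pythagorean inequality for relative entropy [7] gives

$$\operatorname{hel}(v^l,v^{l'})^2\le\operatorname{KL}(v^{l'}\|v^l)\le\psi(v^{l'})-\psi(v^l)\qquad(l<l'). \tag{3.7}$$

There are therefore at most $n\log N+1\le n\lambda$ cuts. By Lemma 7, the phase terminates and calls Algorithm 1 at most $O(n\Lambda^2)$ times. The bisections use $O(n\Lambda^3)$ evaluations.

**Size of $D$.** Apply Lemma 3 to the centers, using (3.7) and $m=O(\Lambda)$. The coordinatewise maximum of the resulting vectors has $\ell_1$ norm at most one plus their total variation. Thus $\sum_j\max_lv^l_j=O(\Lambda^2\lambda)$. Since $D_{jj}=(n/\lambda)\max_lv_j^l$ over the centers so far,

$$\operatorname{tr}D=O(n\Lambda^2),\qquad\log2\kappa=O(\Lambda) \tag{3.8}$$

throughout the phase.

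**Variation of the example weights.** Let $(s,t)$ be a dyadic pair. The exit condition of step 2, Lemma 1(c) and $\varphi(x_s)-\varphi(x_t)\ge\delta$ give

$$h(x_s,x_t)^2\le\varphi(x_s)-\varphi(x_t)+2\delta\le3\big(\varphi(x_s)-\varphi(x_t)\big).$$

Lemma 3, with $U_t=-3\varphi(x_t)$, provides vectors $q_t\approx_\gamma p(x_t)$ of total variation $O(\Gamma\Lambda^2)$.

Consider a call of Algorithm 1 in trial $i$, made while $x=x_t$, and put $\tilde y=y(\theta_i,u_{i-1})$. Define $q\in\mathbb R^M$ by

$$q_l=\begin{cases}q_{t,l}&\text{if }p_l(\tilde y)\approx_\gamma p_l(x_t),\\ p_l(\tilde y)&\text{otherwise.}\end{cases}$$

Then $q\approx_{2\gamma}p(\tilde y)$. As $u_{i-1}\in\mathcal N$, (3.3) shows that $q$ is a reference for this call. By (2.2) and the choice of $\theta_i$,

$$\|q-q_t\|_1\le e^\gamma c_0\,h(x_t,\tilde y)^2=O(\delta).$$

The references of the successive calls thus have total variation

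$$O(\Gamma\Lambda^2)+O(n\Lambda^2\delta)=O(\Gamma\Lambda^2). \tag{3.9}$$

**Failed tests.** Follow $\Psi$ through the phase with these references. Initially $P=D$, so $\Psi\le2\operatorname{tr}D$ by (3.4). By Lemma 5(b), Lemma 5(c), (3.8) and (3.9), its increases add up to $O(n\Lambda^2(1+\Gamma\Lambda^2))$. Since $\Psi\ge0$, Lemma 5(a) bounds the total number of failed tests by the same order. By Lemma 6, each call and each failure costs $O(\Lambda)$ evaluations. □

It remains to chain the phases. Proposition 1 is efficient when $\Gamma$ is at most logarithmic, and we keep it so by raising the scale $r$ gradually.

**Theorem 1.** *Let $A\in[-1,1]^{M\times N}$, $R>0$, $\varepsilon>0$ and $L=1+\log\big(MN(1+R)(1+1/\varepsilon)\big)$. There is a deterministic method that knows only $M,N,R,\varepsilon$ and returns a feasible point $w$ of (2.1) with $f(w)-f^*\le\varepsilon$. Its number of evaluations is*

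$$O\Big(\big(R^2/\varepsilon\big)^{1/3}L^4+\big(1+R^{2/3}\big)L^6\Big)\quad\text{if }\varepsilon\le1,\qquad O\Big(\big(1+(R/\varepsilon)^{2/3}\big)L^7\Big)\quad\text{if }\varepsilon\ge1 .$$

*Proof.* Put $\ell=1+\log M$. For $x\in\Delta$, let $\operatorname{err}_r(x)=f(rx)-\min_{u\in\Delta}f(ru)$ and $\mu(x)=\max_i(-Ax)_i$. Since $r\mu(x)\le f(rx)\le r\mu(x)+\log M$,

$$\mu(x)-\min_\Delta\mu\le\frac{\operatorname{err}_r(x)+\log M}r,\qquad\operatorname{err}_{r'}(x)\le\frac{r'}r\big(\operatorname{err}_r(x)+\log M\big)+\log M. \tag{3.10}$$

Let $\varepsilon\le1$. Start at the largest scale $r=2^{-j}R\le1/2$ with integer $j\ge0$. Every $x\in\Delta$ has $\operatorname{err}_r(x)\le2r\le\ell$ there. While $r<R$, double $r$. By (3.10) the error is then at most $5\ell$, and three phases with $\Gamma=8\ell,4\ell,2\ell$ bring it back to $\ell$. Once $r=R$ and the error is at most $\ell$, run the phases $\Gamma=\ell,\ell/2,\ell/4,\dots$ for as long as $\Gamma>\varepsilon$. Return $w=Rx$.

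In every phase, $\Lambda=O(L)$ and $n=O(1+r^{2/3}+(r^2\lambda/\Gamma)^{1/3})$. A phase of the doubling stage has $r>1/2$ and $1\le\Gamma=O(L)$. Thus $n\Gamma=O(r^{2/3}L)$, and the phase costs $O(r^{2/3}L^6)$. These costs sum to $O(R^{2/3}L^6)$. Over the final phases, geometric summation gives

$$\sum n=O\big((1+R^{2/3})L+(R^2\lambda/\varepsilon)^{1/3}\big),\qquad\sum n\Gamma=O\big((1+R^{2/3})L\big).$$

Proposition 1 now yields the first bound.

If $1\le\varepsilon\le3\ell$, solve the problem to accuracy $1$. If $\varepsilon>3\ell$, solve the problem of radius $r=3\ell R/\varepsilon<R$ to accuracy $1$ and rescale the result. By (3.10), its error at radius $R$ is at most $3\ell R/r=\varepsilon$. In both cases the second bound follows from the first. □

**Remark 1.** The measure in the main theorem of [6] is $\|(-g)^f\|_2^2$, the squared distance from $-\nabla f$ to the normal cone of the feasible set. It is also controlled by Theorem 1. Indeed, $\nabla f$ is $N$-Lipschitz in the Euclidean norm. If $w^+$ is the projection of $w-\nabla f(w)/N$ onto the feasible set, then $\|w^+-w\|_2^2\le2\varepsilon/N$. The vector $N(w-w^+)-\nabla f(w)$ is normal at $w^+$, so the measure at $w^+$ is at most $4N^2\|w^+-w\|_2^2\le8N\varepsilon$.

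**Remark 2.** Let $0<\eta\le1$, and take $R=\ell/\eta$ and $\varepsilon=1$. By (3.10), the method maximizes the minimum margin $\min_i(Ax)_i$ over $\Delta$ to accuracy $\eta$. It uses $O(\eta^{-2/3}\log^7(2MN/\eta))$ evaluations and never observes the margin of an individual example.

## 4. LOWER BOUND

In this section, we allow stronger access to the data. A *product query* returns $(Aw,A^Tp)$ for arbitrary real vectors $w$ and $p$. Two such queries simulate one evaluation.

We use two facts about a $d\times d$ matrix $X$ with independent standard Gaussian entries. First, there are absolute constants $c_1,c_2>0$ such that

$$c_1s\le\Pr\big(\sigma_{\min}(X)\le s/\sqrt d\big)\le c_2s\qquad(0<s\le1); \tag{4.1}$$

see [20] and [22, Theorem 4.1]. Second, suppose that adaptive queries have revealed $X$ on a subspace $\mathcal V$ and $X^T$ on a subspace $\mathcal U$. Given the transcript, the compression of $X$ from $\mathcal V^\perp$ to $\mathcal U^\perp$ is again standard Gaussian [22, Lemma 5.1].

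Bounding $\sigma_{\min}(X)$ through this unseen block is an idea of Braverman et al. [2], adapted to two-sided queries by Wu and Fang [22]. We include a short version of that step.

**Lemma 8.** *Let $d=4(k+1)$ and $0<\eta\le1$. Suppose that a randomized method makes $k$ product queries to $X$ and outputs $\xi\in\mathbb R^d$. Let $S$ be the event that $\|\xi\|_2\le11$ and $\|X\xi-e_1\|_2\le\eta/\sqrt d$. Then $\Pr(S)=O(\eta)$.*

*Proof.* Append the query $X\xi$, so that the transcript, including the random seed, determines $S$. Append further queries to $X^T$ so that $\mathcal U\supseteq X\mathcal V$. This leaves $\dim\mathcal U\le d/2$.

Almost surely $X$ is invertible. The space $\mathcal W=(X^T\mathcal U)^\perp$ is determined by the transcript and has dimension $d'=d-\dim\mathcal U\ge d/2$. For $\zeta\in\mathcal W$, let $\zeta'$ be its projection onto $\mathcal V^\perp$. Since $X\zeta\perp\mathcal U$ and $X\mathcal V\subseteq\mathcal U$, the vector $X\zeta$ is the projection of $X\zeta'$ onto $\mathcal U^\perp$. In particular $\zeta\mapsto\zeta'$ is injective, and $\|\zeta'\|_2\le\|\zeta\|_2$.

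It follows that $\sigma_{\min}(X)$ is at most the least singular value of a conditionally standard Gaussian $d'\times d'$ matrix. Let $S'$ be the event $\sigma_{\min}(X)\le\eta/\sqrt d$. By (4.1),

$$\Pr(S\cap S')\ge\tfrac12c_1\eta\Pr(S).$$

Let $u$ be a unit left singular vector for $\sigma_{\min}(X)$. On $S\cap S'$,

$$|u_1|\le|u^TX\xi|+\|X\xi-e_1\|_2\le12\eta/\sqrt d .$$

By orthogonal invariance, $u$ is uniform on the sphere up to sign and is independent of $\sigma_{\min}(X)$. Hence $\Pr(S\cap S')\le c_2\eta\cdot O(\eta)$. Comparing the two bounds proves the lemma. □

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $k\ge1$, $R>0$ and $M=N=8(k+1)$. For every randomized method that makes $k$ product queries and returns a feasible $w$, there is $A\in[-1,1]^{M\times N}$ such that, with probability at least $3/4$,*

$$f(w)-f^*\ge\log\cosh\left(\frac{cR}{k^{3/2}\sqrt{\log(k+1)}}\right).$$

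*Proof.* Let $d=4(k+1)$, $\beta=1+\sqrt{2\log(200d^2)}$ and $Y=e_11^T/(10\sqrt d)$. Draw $X$ as above and put

$$A_0=\frac1\beta\begin{pmatrix}X-Y&-X-Y\end{pmatrix},\qquad A=\begin{pmatrix}A_0\\-A_0\end{pmatrix}.$$

A query to $A$ is simulated by one query to $X$. With probability at least $0.99$, all entries of $A$ lie in $[-1,1]$. On other matrices we let the method behave arbitrarily within its budget.

For a feasible $w=(w',w'')$, put $\xi=10\sqrt d\,(w'-w'')/R$. This maps the feasible set onto the $\ell_1$ ball of radius $10\sqrt d$, and

$$A_0w=\frac R{10\beta\sqrt d}(X\xi-e_1).$$

Since $t\mapsto\cosh\sqrt t$ is convex,

$$f(w)-\log2d=\log\Big(\frac1d\sum_i\cosh(A_0w)_i\Big)\ge\log\cosh\frac{R\|X\xi-e_1\|_2}{10\beta d}. \tag{4.2}$$

The vector $\xi^*=X^{-1}e_1$ is orthogonal to all rows of $X$ but the first, and has inner product one with the first. So $1/\|\xi^*\|_2$ is distributed as the modulus of a standard Gaussian, and $\|\xi^*\|_2\le10$ with probability at least $0.92$. In that case $\|\xi^*\|_1\le10\sqrt d$ and $f^*=\log2d$.

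Suppose also that $\sigma_{\min}(X)>\eta/\sqrt d$. Then $\|X\xi-e_1\|_2\le\eta/\sqrt d$ implies $\|\xi-\xi^*\|_2\le1$, and hence the event $S$ of Lemma 8. Choose $\eta$ to be a small absolute constant. By Lemma 8 and (4.1), with probability at least $3/4$ the matrix $A$ is admissible, $f^*=\log2d$, and the output has $\|X\xi-e_1\|_2>\eta/\sqrt d$. Insert this into (4.2) and average over $X$ to obtain one fixed admissible matrix. □

Since $\log\cosh s$ is of order $\min(s^2,s)$, Theorem 2 matches both bounds of Theorem 1 up to logarithmic factors.

**Remark 3.** The hard matrices are real-valued and their size grows with $k$. Both features are needed in this model. In exact arithmetic a sign matrix is determined by its product with $(1,3,9,\dots)$, and any matrix is determined by $N$ products.

## 5. CONCLUSION

For the boosting problem of [6], we replaced convergence along a subsequence by the bound $\tilde O(1+(R^2/\varepsilon)^{1/3})$ on the number of values and gradients needed for accuracy $\varepsilon\le1$. For real-valued weak classifiers in high dimension, this bound and its counterpart for $\varepsilon\ge1$ are optimal up to logarithms, even among randomized methods with matrix-vector access. The result concerns the number of passes over the data. The constants are large, the auxiliary convex problems are not charged, and we make no claim about running time. The sharp powers of the logarithms remain open.

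## REFERENCES

[1] K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115:463–482, 1994.

[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *Conference on Learning Theory*, 2020.

[3] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, 26:727–739, 1989.

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.

[5] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. arXiv:2311.10886, 2023.

[6] J. Choi, B. Jeong, Y. Park, J. Seo, and C. Min. An optimal boosting algorithm based on nonlinear conjugate gradient method. *J. KSIAM*, 22(1):1–13, 2018.

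[7] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3:146–158, 1975.

[8] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.

[9] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31:1–14, 2015.

[10] R. Jiang and A. Mokhtari. Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization. arXiv:2306.02212, 2023.

[11] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[12] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[13] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149:1–45, 2015.

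[14] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

[15] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[16] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

[17] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.

[18] Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.

[19] C. Shen and H. Li. On the dual formulation of boosting algorithms. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 32(12):2216–2231, 2010.

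[20] S. J. Szarek. Condition numbers of random matrices. *Journal of Complexity*, 7:131–149, 1991.

[21] M. K. Warmuth, J. Liao, and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. In *International Conference on Machine Learning*, 2006.

[22] W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
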